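\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{prop}{Proposition}
\newtheorem{res}{Result}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\TT}{\mathcal T}
\newcommand{\Aa}{\mathcal A}

\title{A Delocalized Noise Floor for Laplacian Regularization\\ in Sparse Block Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tuned regularization $\tau$ of the Laplacian $(D+\tau I_n)^{-1}A$ has been proposed in order to obtain an isolated informative eigenvalue at $1/\sqrt{1+\tau}$. We show that this eigenvalue is not isolated, even among delocalized eigenvectors. Consider the sparse degree-corrected block model with average degree $c$ in every class and weights of second moment $\Phi<\infty$. For all $0<\tau\le c\Phi-1$, every interval just below $1/\sqrt{1+\tau}$ contains a positive fraction of the eigenvalues, with eigenvectors of vanishing sup norm that are uncorrelated with the classes. We deduce this from the limiting tree, where we prove that the spectrum near the edge is purely absolutely continuous outside a deterministic countable set. If the weights are bounded above and below, $\tau$ is bounded away from zero and $c$ is a large constant, the same holds on the whole spectrum, so there is no mobility edge.
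\end{abstract}

\noindent\textbf{Keywords:} Regularized Laplacian, Bethe-Hessian, sparse networks, eigenvector localization, Galton--Watson trees

\section{Introduction}

Spectral clustering recovers the communities of a graph $\mathcal G$ on $n$ nodes from a few leading eigenvectors of a matrix built from the adjacency matrix $A$ and the degree matrix $D$. When the average degree is bounded, hubs and dangling trees create spurious leading eigenvalues in the classical matrices \cite{krzakala,zhangrohe}. The usual remedy is regularization \cite{qin,llv}. In the form studied in \cite{qin}, one sets $D_\tau=D+\tau I_n$ and uses $L_\tau^{\rm sym}=D_\tau^{-1/2}AD_\tau^{-1/2}$ or $L_\tau^{\rm rw}=D_\tau^{-1}A$.

Dall'Amico, Couillet and Tremblay \cite{dct} related these matrices to the Bethe-Hessian $H_r=(r^2-1)I_n+D-rA$ of \cite{saade}, with $r=\sqrt{1+\tau}$. For the $p$-th eigenvector they propose a value $\tau=\zeta_p^2-1$ that grows with the hardness of the problem and reaches $c\Phi-1$ at the detectability threshold. Their Proposition~1 states, with a sketch of proof, that $1/\zeta_p$ is then an isolated eigenvalue. For homogeneous weights, the outliers of $H_r$ at the endpoint $\tau=c-1$ are now rigorously understood \cite{stephan,dong}.

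The isolation of $1/\zeta_p$ cannot hold literally, because a star component with $N$ leaves has the eigenvalue $r^{-1}\sqrt{N/(N+\tau)}$. The corresponding eigenvector is localized, however. One may therefore hope to repair the statement, and even to use smaller values of $\tau$, by recognizing spurious eigenvectors from their large entries, in the spirit of \cite{panzhang}.

In this article we prove that the level $1/r$ is also reached by \emph{delocalized} uninformative eigenvectors, for every $0<\tau\le c\Phi-1$. To do so we determine the spectral type of the regularized Laplacian on the limiting Galton--Watson tree. We treat a neighborhood of the edge for all $c\Phi>1$. We treat the entire spectrum when $c$ is large, the weights are bounded above and below, and $\tau$ is bounded away from zero.

Absolutely continuous (a.c.) spectrum on Galton--Watson trees has been obtained for trees close to a deterministic one \cite{keller,bordenave} and for offspring laws of small relative variance \cite{arras}. These perturbative results do not reach the tails of the spectrum, and they prove purity only for trees without leaves. The \emph{averaged} spectral measure of the adjacency operator has an a.c.\ part on every supercritical tree of finite mean \cite{bcs}. This does not imply extended states, which can be absent on supercritical trees \cite{becker}.

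The closest work is that of Aizenman and Warzel \cite{aw,aw2}, who found that resonances produce a.c.\ spectrum at the edge for the weakly disordered Anderson model on a regular tree. We borrow from them this mechanism, the normalization by a quantile, and the comparison with a finite-volume Green function near the edge. Their proof needs a potential with a regular density, whereas our disorder is discrete. We use instead a mass transport argument, built on the conserved current of \cite{miller}, to show that strong resonances are too rare to support singular spectrum.

Section~\ref{sec:model} describes the model and its local limit. Section~\ref{sec:main} states and proves the results, then comments on them. Section~\ref{sec:conclusion} concludes.

\medskip
\noindent\textbf{Notations.} We write $s_p^\downarrow(M)$ for the $p$-th largest eigenvalue of $M$, $M_U$ for the principal submatrix indexed by $U$, and $\bm e_v$ for the coordinate vector at $v$. Throughout, $r=\sqrt{1+\tau}$ and $m=c\Phi$. The constants $C_1,C_2$ may change from line to line.

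\section{Model}\label{sec:model}

We use the degree-corrected stochastic block model (DC-SBM) of \cite{dct}. Node $i$ has a label $\ell_i\in\{1,\dots,k\}$, and the class proportions converge to $\pi_1,\dots,\pi_k>0$. The weights $\theta_i>0$ are i.i.d.\ and independent of the labels, with $\EE\theta=1$ and $\EE\theta^2=\Phi<\infty$. Given labels and weights, edges are independent and
\begin{equation}
\PP(A_{ij}=1\mid\bm\ell,\bm\theta)=\min\{1,\theta_i\theta_jC_{\ell_i,\ell_j}/n\}.
\end{equation}
The matrix $C$ is symmetric with positive entries, and $C\Pi\bm1=c\bm1$ for $\Pi={\rm diag}(\bm\pi)$. All parameters are fixed as $n\to\infty$, and $m=c\Phi>1$. The regularization of \cite{dct} is $\tau=\zeta_p^2-1$, where $\zeta_p=c/s_p^\downarrow(C\Pi)$ is assumed to lie in $(1,\sqrt{c\Phi}\,]$ for $p\ge2$.

Let $\theta^*$ be the size-biased version of $\theta$. Let $\TT$ be the tree whose root $o$ has ${\rm Poi}(c\theta)$ children and whose other vertices independently have $N\sim{\rm Poi}(c\theta^*)$ children. Thus $\EE N=m$. We write $f$ for the generating function of $N$ and $q<1$ for its extinction probability, and recall that $f'(q)<1$.

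\begin{res}[from {\cite[Ch.~3]{vdh}} and \cite{al}]\label{res:local}
The unlabelled DC-SBM converges locally in probability to $(\TT,o)$. For every isomorphism-invariant $F\ge0$, the mass transport principle $\EE\sum_xF(\TT,x,o)=\EE\sum_xF(\TT,o,x)$ holds. In particular, an invariant property that holds almost surely at $o$ holds almost surely at every vertex.
\end{res}

\begin{res}[from \cite{lyons}]\label{res:lyons}
In a Galton--Watson tree of mean $m>1$, give conductance $\lambda^{-j}$ to the edges at depth $j$. If $\lambda<m$, the effective conductance from the root to infinity is almost surely positive on survival.
\end{res}

\section{Main result}\label{sec:main}

\subsection{The noise floor of the regularized Laplacian}

Put $\LL=rL_\tau^{\rm sym}$, so that $H_r=D_\tau^{1/2}(I-\LL)D_\tau^{1/2}$. On a tree $\|\LL\|\le1$, as one sees by summing $2r|\phi_u\phi_v|\le\phi_u^2+r^2\phi_v^2$ over all parents $u$ and children $v$. Let $\mu_v$ be the spectral measure of $\LL$ on $\TT$ at $\bm e_v$, and let $\nu=\EE\mu_o$.

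Let $\Aa_\tau$ be the set of all eigenvalues of matrices $\LL_U$, with $U$ a finite subset of any locally finite tree. This set is deterministic and countable.

\begin{prop}\label{prop:tree}
Let $0<\tau\le c\Phi-1$. Consider the following two properties of an open interval $I$.
\begin{enumerate}
\item[(i)] Almost surely, every $\mu_v$ is absolutely continuous on $I\setminus\Aa_\tau$.
\item[(ii)] $\nu(J\setminus\Aa_\tau)>0$ for every nonempty open interval $J\subset I$.
\end{enumerate}
Both hold in each of the following cases.
\begin{enumerate}
\item[(a)] $I=(1-\varepsilon,1)$, for some $\varepsilon>0$ depending on $c$, $\tau$ and the law of $\theta$.
\item[(b)] $I=(-1,1)$, provided that $0<\theta_-\le\theta\le\theta_+$, $\tau\ge\tau_0>0$ and $c\ge c_0(\theta_-,\theta_+,\tau_0)$.
\end{enumerate}
\end{prop}

Property (i) excludes singular continuous spectrum in $I$. It also excludes the random eigenvalues that characterize Anderson localization. We next return to the finite graph, where $\tau$ may be estimated from the data.

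\begin{prop}\label{prop:graph}
Let $\tau$ and $I$ be as in case (a) or (b), and let $\tau_n\to\tau$ in probability. Let $(\bm x_j)$ be any orthonormal eigenbasis of $\sqrt{1+\tau_n}\,L^{\rm sym}_{\tau_n}$ on $\mathcal G$, with eigenvalues $E_j$. Fix an open interval $J\subset I$ and $\delta>0$. With high probability, at least $(\nu(J\setminus\Aa_\tau)-\delta)n$ indices $j$ satisfy
\[
E_j\in J,\qquad\|\bm x_j\|_\infty\le\delta,\qquad\max_{1\le p\le k}\Big|\sum_{i:\ell_i=p}x_{j,i}\Big|\le\delta\sqrt n .
\]
The same holds for the corresponding unit eigenvectors of $L^{\rm rw}_{\tau_n}$.
\end{prop}

\begin{cor}\label{cor}
Let $0<\tau\le c\Phi-1$ and $\delta,\varepsilon>0$. Discard any collection of unit eigenvectors of $L_\tau^{\rm rw}$ having an entry larger than $\delta$ in modulus. With high probability, order $n$ of the remaining eigenvalues lie in $(1/r-\varepsilon,1/r)$. In particular, at $\tau=\zeta_p^2-1$ the value $1/\zeta_p$ is not isolated from them.
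\end{cor}

The corollary is immediate from the two propositions. To prove Proposition~\ref{prop:tree}, we show that (i) and (ii) follow from a lower bound on the spreading of the Green function, and then verify this bound in each case.

\subsection{Green functions and robust cones}

Let $z=E-\mathrm i\eta$ with $0<\eta\le1$. Put $w_v=d_v+\tau$, where $d_v$ is the degree in $\TT$, and $H(z)=zD_\tau-rA$, so that $H(1)=H_r$. For $U\subset\TT$, let
\[
G^U=G^U(z)=D_\tau^{-1/2}(z-\LL_U)^{-1}D_\tau^{-1/2}
\]
be the inverse of $H(z)_U$, extended by zero outside $U$. It is symmetric. We write $G=G^\TT$, $\|\phi\|_w^2=\sum_uw_u|\phi_u|^2$ and $Y_x=\|G_{x\cdot}\|_w^2\in(0,\infty)$.

An oriented edge $(a^-,a)$ defines a \emph{cone} $T_a$, the component of $a$ after the edge is deleted. We often denote the cone by $a$. For $x\in T_a$, let $x^-$ be its parent, $N_x$ its number of children and $|x|$ its distance to $a^-$. Then $w_x=N_x+r^2$. Set $B_M=\{x\in T_a:|x|\le M\}$ and
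\[
\Gamma_x^a=rG^{T_a}_{ax},\qquad\Gamma^a_{a^-}=1,\qquad\gamma_a=\Gamma_a^a,\qquad h_a=\sum_{x\in T_a}w_x|\Gamma^a_x|^2\in(0,\infty).
\]
These quantities depend only on the cone and on $z$. For $U\supset T_a\cup\{a^-\}$ and $x\in T_a$, the resolvent identity reads
\begin{equation}\label{eq:res}
G^U_{xu}=G^{T_a}_{xu}+\Gamma^a_x\,G^U_{a^-u}.
\end{equation}
Hence $\Gamma_x^a$ is the product of the $\gamma_v$ along the path from $a$ to $x$. It also follows that
\begin{align}
\sum_{v\in S}|\Gamma^a_{v^-}|^2h_v&\le h_a&&\text{for any family $S$ of disjoint subcones of $T_a$},\label{eq:flow}\\
|G_{ba^-}|^2h_a&\le Y_b&&\text{for }b\notin T_a.\label{eq:Yb}
\end{align}

A cone pointing away from $o$ is a Galton--Watson tree. Let $\PP_\infty$ be its law conditioned on being infinite. In an infinite cone $a$, let $a^*$ be the first vertex with at least two infinite child cones, which we call the \emph{exits} of $a$. Since $m>1$, the vertex $a^*$ exists almost surely, and the number of exits has finite mean. Given the rest of $T_a$, the exits are independent with law $\PP_\infty$.

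Exits of exits form the second generation of exits, and so on. The fourth-generation exits are the \emph{terminals} of $a$, and their number $Z$ has finite mean. The \emph{block} of $a$ is the finite set obtained by removing the terminal cones from $T_a$. Let $W$ be its size plus $Z$. By dominated convergence, there are $\omega\in(0,1/2]$ and $R$ such that
\begin{equation}\label{eq:R}
\EE_\infty[Z\min(1,\omega Z)]\le1/4,\qquad\EE_\infty[Z;W>R]\le\omega/2 .
\end{equation}
Call a block \emph{small} if $W\le R$. As in \cite{pakes}, we use a recursive definition. Every infinite cone is $0$-robust. It is $(j+1)$-robust if its block is small and all its terminals but at most one are $j$-robust. It is \emph{robust} if it is $j$-robust for all $j$. Thus a cone is robust exactly when its block is small and at most one of its terminals is not robust.

\begin{lem}\label{lem:robust}
We have $\PP_\infty(a\text{ is robust})\ge1-\omega$. Almost surely there is a finite set $V\ni o$ such that every edge leaving $V$ enters a robust cone.
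\end{lem}

\begin{proof}
Let $u_j=\PP_\infty(a\text{ is not $j$-robust})$. Then $u_0=0$ and
\[
u_{j+1}\le\PP_\infty(W>R)+u_j\,\EE_\infty[Z\min(1,u_jZ)].
\]
By \eqref{eq:R} and induction, $u_j\le\omega$ for all $j$.

Consider chains $a=a_0,\dots,a_j$ in which, for every $i<j$, the cone $a_i$ is not robust and $a_{i+1}$ is one of its terminals. For each $i<j$, either the block of $a_i$ is large or some terminal other than $a_{i+1}$ is not robust. This event does not involve $T_{a_{i+1}}$. By \eqref{eq:R}, the expected number of such chains is at most $(\omega/2+1/4)^j\le2^{-j}$. So the exploration of successive terminals, stopped at robust cones, is almost surely finite. Let $V$ consist of $o$, its finite cones, and the blocks explored from its infinite cones.
\end{proof}

Let $\Aa^R\subset\Aa_\tau$ be the \emph{finite} set of eigenvalues of all $\LL_U$ with $U$ contained in a small block. Write $[\psi]_a=|\psi_a|+|\psi_{a^-}|$.

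\begin{lem}\label{lem:uc}
Let $I'$ be a compact interval disjoint from $\Aa^R$. There is a constant $C_1$ with the following property. Suppose that $E\in I'$, that $a$ has a small block, and that $|H(z)\psi|\le1$ on this block. Then
\begin{enumerate}
\item[(1)] $[\psi]_a\le C_1(1+\max_b|\psi_b|)$, where $b$ ranges over $a^*$ and the vertices $e^*$ for $e$ an exit of $a$;
\item[(2)] $[\psi]_a\le C_1(1+\max_{e\in S}[\psi]_e)$, for any set $S$ of terminals that omits at most three of them.
\end{enumerate}
\end{lem}

\begin{proof}
Call a value of $\psi$ \emph{known} if it is bounded by the right-hand side, where $C_1$ may be increased a bounded number of times. Call a cone $e$ known if $\psi_e$ and $\psi_{e^-}$ are. Three rules apply inside the block.

First, if $\psi$ is known on the outer boundary of a set $U$, then it is known on $U$, because $G^U$ is uniformly bounded for $E\in I'$.

Second, if $\psi_{e^-}$ and $\psi_{e^*}$ are known, then $e$ is known. This is the first rule for $U=T_e\setminus T_{e^*}$.

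Third, if all exits of $e$ are known, then $e$ is known. Indeed, move up from $e^*$ to $e$. At each vertex the first rule gives $\psi$ on the finite child cones, and the equation at that vertex then gives $\psi$ at its parent.

The last two rules prove (1). For (2), suppose that all second-generation exits of a cone $e$ are known, except perhaps one, which is an exit of $e_0$. The exits of $e$ other than $e_0$ are known by the third rule. There is at least one of them, so $\psi$ is known at $e^*=e_0^-$. Since $e_0$ has a known exit, $\psi$ is also known at $e_0^*$. Hence $e_0$ is known, and then so is $e$. If at most three terminals are omitted, this argument applies to all second-generation exits of $a$ but at most one. It then applies to $a$.
\end{proof}

\subsection{A criterion for extended states}

Fix $\alpha\in(1,2]$, $K\ge2$ and a scale $y>0$. A vertex $v$ of a cone is \emph{regular} if
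\[
|\gamma_v|\le1-1/K,\qquad h_v\le Ky,\qquad N_v\le K.
\]
For $t\ge1$, let $\mathcal N_a(t)$ be the number of $u\in T_a$ such that $|\Gamma^a_{u^-}|\ge1/t$ and all strict ancestors of $u$ in $T_a$ are regular. The vertex $a$ is always counted. The cone $a$ is \emph{good} if
\[
h_a\ge y/K\qquad\text{and}\qquad\mathcal N_a(t)\ge(t/K)^\alpha .
\]
We say that $I$ satisfies \emph{condition} (G) if there are $\omega,R$ obeying \eqref{eq:R}, constants $\alpha,K,\eta_0$ and a function $y=y(z)$ such that, for all $E\in I$, $0<\eta<\eta_0$ and $t\ge1$,
\begin{equation}
\PP_\infty(a^*\text{ has fewer than two good child cones})\le\frac1{2R^3}.\tag{G}
\end{equation}
No lower or upper bound on $y(z)$ is required.

Call a vertex $b$ \emph{resonant} if $Y_b\ge t^2y$ and at least two cones $a$ with $a^-=b$ are good.

\begin{lem}\label{lem:mtp}
For $t\ge2K$ we have $\PP(o\text{ is resonant})\le C_2t^{-\alpha}\log t$, where $C_2$ depends only on $K$.
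\end{lem}

\begin{proof}
Let each vertex $x$ send to each $b$ with $1\le{\rm dist}(x,b)\le K\log t$ the mass
\[
F(x,b)=\frac1{Y_x}\sum_{u:\ b\text{ lies on the path from $x$ to $u$}}w_u|G_{xu}|^2 .
\]
The mass sent to a given distance is at most $1$, so $x$ sends at most $K\log t$ in total.

Let $b$ be resonant. Its two good cones are disjoint, so one of them, say $a$, satisfies $\sum_{u\notin T_a}w_u|G_{bu}|^2\ge Y_b/2$. By \eqref{eq:res},
\[
F(x,b)\ge|\Gamma^a_x|^2\,Y_b/(2Y_x)\qquad\text{for all }x\in T_a.
\]
Suppose that $|\Gamma_x^a|\ge1/t$ and that the path $a=v_1,\dots,v_l=x$ consists of regular vertices. Then $l\le K\log t$. Iterating \eqref{eq:res} gives
\[
G_{x\cdot}=\Gamma^a_xG_{b\cdot}+\sum_{i=1}^l\gamma_{v_{i+1}}\cdots\gamma_{v_l}\,G^{T_{v_i}}_{v_i\cdot}.
\]
Since $\|G^{T_v}_{v\cdot}\|_w^2\le h_v$ and $y\le|\Gamma^a_x|^2Y_b$, we obtain
\[
\sqrt{Y_x}\le|\Gamma^a_x|\sqrt{Y_b}+K\sqrt{Ky}\le(1+K^{3/2})\,|\Gamma_x^a|\sqrt{Y_b}.
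\]
Thus $F(x,b)\ge\frac12(1+K^{3/2})^{-2}$. There are at least $((t/K)^\alpha-1)/K$ such vertices $x$, so $b$ receives at least $t^\alpha$ times a constant depending on $K$. The mass transport principle concludes the proof.
\end{proof}

Lemma~\ref{lem:mtp} says nothing about vertices whose cones fail to be good at the given energy, and singular spectrum could live at exactly such energies. Robustness removes this difficulty, because it does not depend on $z$.

\begin{lem}\label{lem:crit}
If an open interval $I\subset(-1,1)$ satisfies {\rm(G)}, then it has properties (i) and (ii).
\end{lem}

\begin{proof}
\emph{Step 1: a moment bound.} Fix a compact interval $I'\subset I\setminus\Aa^R$. Let $E\in I'$, $\eta<\eta_0$ and $t\ge2K$. No constant below depends on $z$, $t$ or $j$.

A robust cone $a$ is \emph{$0$-observed} if every vertex $b$ listed in Lemma~\ref{lem:uc}(1) has two good child cones. It is \emph{$(j+1)$-observed} if at most one of its robust terminals is not $j$-observed. Let $q_j$ be the $\PP_\infty$-probability of being robust but not $j$-observed. Condition (G) and a union bound give $q_0\le1/(2R^2)$. Independence of the terminals gives $q_{j+1}\le R^2q_j^2$. Hence $R^2q_j\le2^{-2^j}$.

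Suppose that a cone $a$ with $a^-=o$ is $j$-observed. Apply Lemma~\ref{lem:uc}(2) through $j$ layers of blocks, omitting at most two terminals in each block, and then apply Lemma~\ref{lem:uc}(1). This yields a set $\mathcal B$ of vertices, each with two good child cones, such that
\begin{equation}\label{eq:obs}
[\psi]_a\le C_1^{j+1}\big(1+\max_{b\in\mathcal B}|\psi_b|\big)\qquad\text{whenever }\|H(z)\psi\|_\infty\le1 .
\end{equation}
Each $b\in\mathcal B$ is joined to $o$ by a path of length at most $R(j+1)$ whose vertices other than $o$ have degree at most $R$. A given $b$ is joined in this way to at most $C_1^{j+1}$ vertices. By mass transport and Lemma~\ref{lem:mtp}, the probability that $o$ is so joined to a resonant vertex is at most $C_1^{j+1}t^{-\alpha}\log t$.

Suppose that no vertex of $\mathcal B$ is resonant, and let $b,b'\in\mathcal B$. One of the good child cones of $b'$ does not contain $b$, so \eqref{eq:Yb} gives $|G_{bb'}|\le\sqrt K\,t$. Let $v\in\{o,a\}$. Applying \eqref{eq:obs} to $\psi=G_{\cdot b}$ bounds $|G_{vb}|$ for all $b\in\mathcal B$. Applying it to $\psi=G_{\cdot v}$ then gives $|G_{vv}|\le C_1^{j+1}t$.

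Let $X$ be the maximum of $|G_{oo}|$ and $|G_{aa}|$ over the robust cones $a$ at $o$, with $X=0$ if there is none. Since $\EE d_o=c$, we have shown that
\[
\PP(X>C_1^{j+1}t)\le c\,2^{-2^j}+C_1^{j+1}t^{-\alpha}\log t .
\]
Take the least $j$ with $2^j\ge2\log_2t$, so that $C_1^{j+1}$ is at most a fixed power of $\log t$. It follows that $\EE X^{\alpha'}$ is bounded uniformly in $z$, for any fixed $\alpha'\in(1,\alpha)$.

\emph{Step 2: property (i).} By Fatou's lemma, $\liminf_{\eta\to0}\int_{I'}X^{\alpha'}dE<\infty$ almost surely. The measures $\pi^{-1}w_v\,{\rm Im}\,G_{vv}\,dE$ converge weakly to $\mu_v$. By weak compactness in $L^{\alpha'}$, as in \cite{klein}, $\mu_o$ and $\mu_a$ are a.c.\ inside $I'$ whenever $a$ is a robust cone at $o$. Exhaust $I\setminus\Aa^R$ by countably many $I'$ and use Result~\ref{res:local}. We get, almost surely,
\begin{equation}\label{eq:ac}
\mu_a\text{ and }\mu_{a^-}\text{ are a.c.\ on }I\setminus\Aa^R\text{ for every robust cone }a.
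\end{equation}

Take $V$ from Lemma~\ref{lem:robust}. Let $S\subset I\setminus\Aa^R$ be any Borel set of zero Lebesgue measure, and put $\psi=\bm1_S(\LL)\bm e_o$. By \eqref{eq:ac}, each vector $\LL^l\psi$ vanishes on the outer boundary of $V$. Hence, for all $l\ge0$,
\[
\int_SE^l\,d\mu_o(E)=(\LL^l\psi)_o=(\LL_V^l\,\psi|_V)_o .
\]
Compactly supported signed measures are determined by their moments. So $\mu_o|_S$ is carried by the eigenvalues of $\LL_V$, which lie in $\Aa_\tau$. This proves (i) at $o$, and therefore at every vertex.

\emph{Step 3: property (ii).} Trees are bipartite, so $\mu_o$ and $\Aa_\tau$ are symmetric about $0$. We may thus assume $J\subset(0,1)\setminus\Aa^R$, with \eqref{eq:ac} valid on $J$. With positive probability, the neighbors of $o$ consist of $n_1$ leaves, $n_2$ vertices of degree at least $\Delta$, and the first vertex of one robust cone. On this event put
\[
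\phi=\frac1{\sqrt2}\Big(\bm e_o+\frac1{\sqrt{n_1}}\sum_{u}\bm e_u\Big),\qquad E_0=\sqrt{\frac{n_1}{n_1+n_2+1+\tau}},
\]
where the sum runs over the $n_1$ leaves. The vector $(\LL-E_0)\phi$ is supported on the other neighbors of $o$, and its squared norm is at most $r^2/\Delta+1/n_1$. Choose $n_1,n_2,\Delta$ large, with $E_0$ close to the center of $J$. Then $\|\bm1_{J^c}(\LL)\phi\|\le1/4$, and so
\[
\sqrt{\mu_o(J)}\ge\langle\bm e_o,\bm1_J(\LL)\phi\rangle\ge2^{-1/2}-1/4>0 .
\]
By \eqref{eq:ac}, none of this mass lies on $\Aa_\tau$.
\end{proof}

\subsection{Verification of the criterion}

The next lemma reduces the bound on $\mathcal N_a(t)$ to a statement at a fixed depth. We drop the superscript of $\Gamma^a$.

\begin{lem}\label{lem:growth}
Fix $z$, $M\ge1$ and $\sigma,\delta>0$. Let $(g_v)_{|v|=M+1}$ be functions of the tree $B_{M+1}$. Let $\Omega$ be an event on which all vertices of $B_M$ are regular, $|\Gamma_{v^-}|\ge g_v$ for all $v$, and
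\begin{equation}\label{eq:cheb}
\frac1K\le g_v\le\frac12\ \text{ for all }v,\qquad\sigma\sum_vg_v^\alpha\ge1+\Big(\frac1\delta\sum_vg_v^{2\alpha}\Big)^{1/2}.
\end{equation}
If $\PP(\Omega)\ge\sigma+\delta$, then $\PP(\Omega\cap\{\mathcal N_a(t)<(t/K)^\alpha\})\le\delta$ for all $t\ge1$.
\end{lem}

\begin{proof}
The claim holds for $t\le K$, since $\mathcal N_a(t)\ge1$. Let $t>K$ and assume the claim on $[1,t/2]$. Condition on a value of $B_{M+1}$ for which \eqref{eq:cheb} holds. Let $\xi_v$ be the indicator of $\mathcal N_v(tg_v)\ge(tg_v/K)^\alpha$. These indicators are independent. Since $1\le tg_v\le t/2$, each has mean at least $\PP(\Omega)-\delta\ge\sigma$. By Chebyshev's inequality, $\sum_vg_v^\alpha\xi_v<1$ has probability at most $\delta$. Finally, on $\Omega$,
\[
\mathcal N_a(t)\ge\sum_v\mathcal N_v(tg_v)\ge(t/K)^\alpha\sum_vg_v^\alpha\xi_v .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}(b)]
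Let $r_0=\sqrt{1+\tau_0}$. Choose $\eta_0\in(0,1)$ so that $\Lambda=r_0(1-\eta_0)/(1+2\eta_0)>1$, and put
\[
\sigma=\Lambda^{-1/3},\qquad\delta=\frac{1-\sigma}3,\qquad\delta'=\frac{\eta_0^2\,\delta\,\theta_-}{8\theta_+}.
\]
Call an event \emph{negligible} if its probability decays exponentially in $c$, at a rate depending only on $\theta_\pm$ and $\tau_0$. Given $\theta^*$, the number of child cones having a property of probability $\rho$ is Poisson, with mean between $\rho\theta_-c$ and $\rho\theta_+c$.

For $\beta\in\{\delta,\delta'\}$, choose $y_\beta>0$ with $\PP(h_a>y_\beta)\le\beta\le\PP(h_a\ge y_\beta)$, and let $s_\beta^2=2/(\beta\theta_-c)$. Outside a negligible event, $a$ and each of its children $u$ have at least $s_\beta^{-2}$ children with $h\ge y_\beta$. If moreover $h_a\le y_\beta$, then \eqref{eq:flow}, applied to the children and to the grandchildren of $a$, gives
\begin{equation}\label{eq:apriori}
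|\gamma_a|\le s_\beta,\qquad\sum_u|\gamma_a\gamma_u|^2\le s_\beta^2 .
\end{equation}
In particular $\PP(|\gamma_a|>s_{\delta'})\le2\delta'$ for large $c$.

Set $y=y_\delta$. Let $\Omega$ be the event that $h_a\le y$, that the lower bounds on the numbers of children above hold for $\beta=\delta$, that $\theta_-c/2\le N_a\le2\theta_+c$, and that at most $4\delta'\theta_+c$ children of $a$ have $|\gamma_u|>s_{\delta'}$. For large $c$ we have $\PP(\Omega)\ge1-2\delta=\sigma+\delta$. On $\Omega$, apply \eqref{eq:apriori} and the Cauchy--Schwarz inequality to these exceptional children:
\[
\Big|\sum_u\gamma_a\gamma_u\Big|\le N_a|\gamma_a|s_{\delta'}+s_\delta\sqrt{4\delta'\theta_+c}=N_a|\gamma_a|s_{\delta'}+\eta_0 .
\]
The equation for $\Gamma$ at $a$ is $z(N_a+r^2)\gamma_a-r\sum_u\gamma_a\gamma_u=r$. Therefore
\[
N_a|\gamma_a|\ge\frac{1-\eta_0}{|z|/r+|z|r/N_a+s_{\delta'}}\ge\Lambda
\]
for large $c$, because $|z|\le1+\eta_0$ and $r_0\le r\le\sqrt{c\theta_+}$.

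Put $K=(2\theta_+c)^2$ and define $\alpha$ by $(2\theta_+c)^{\alpha-1}=\Lambda^{1/3}$. Take $M=1$ and $g_u=\Lambda/N_a$. On $\Omega$, the vertex $a$ is regular and $h_a\ge|\gamma_a|^2y\ge y/K$. Moreover $\sigma\sum_ug_u^\alpha\ge\Lambda^{1/3}$ and $\sum_ug_u^{2\alpha}=O(1/c)$, so \eqref{eq:cheb} holds for large $c$. By Lemma~\ref{lem:growth}, a cone is good with probability at least $\sigma$. Extinction is negligible. Hence so is the event that $a^*\ne a$ or that $a$ has fewer than two good child cones.

It remains to satisfy \eqref{eq:R} with $R$ polynomial in $c$. The number of exits is distributed as the number of infinite child cones conditioned on being at least two. Its second moment is $O(c^2)$, so $\EE_\infty Z^2=O(c^8)$. Take $\omega=1/(4\EE_\infty Z^2)$ and $R=5(2\theta_+c)^4$. We have $W\le R$ whenever each vertex of $B_4$ has between $2$ and $2\theta_+c$ children, all with infinite cones. So $\{W>R\}$ is negligible, and the Cauchy--Schwarz inequality gives \eqref{eq:R}. Thus (G) holds on $(-1,1)$ for large $c$, and Lemma~\ref{lem:crit} applies.
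\end{proof}

For general $c$ we compare with the edge $z=1$. For real, finitely supported $\phi$ on $T_a$, with $\phi_{a^-}=0$,
\[
\langle\phi,H_r\phi\rangle=\sum_{v\in T_a}(r\phi_v-\phi_{v^-})^2\ge\tau\phi_x^2\qquad\text{for every }x\in T_a .
\]
The inequality follows by telescoping along the path to $x$ and using $\sum_{j\ge1}r^{-2j}=1/\tau$. So for finite $U\subset T_a$, the matrix $(H_r)_U$ is positive definite with nonpositive off-diagonal entries. Its inverse $G^U(1)$ has nonnegative entries that increase with $U$, and
\begin{equation}\label{eq:var}
G^U_{xx}(1)=\max_{{\rm supp}\,\phi\subset U}\{2\phi_x-\langle\phi,H_r\phi\rangle\}\le1/\tau .
\end{equation}
The positive function $\phi_x=r^{-|x|}$ solves $H_r\phi=0$ on $T_a$ with $\phi_{a^-}=1$. By comparison,
\[
\Gamma^0_x:=\lim_{U\uparrow T_a}rG^U_{ax}(1)\in(0,r^{-|x|}].
\]
In the next lemma $z$ may approach $1$ tangentially, arbitrarily close to the spectrum.

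\begin{lem}\label{lem:edge}
For each $M$, $\max_{x\in B_M}|\Gamma_x-\Gamma_x^0|\to0$ in probability as $z\to1$. Moreover there is $y=y(z)>0$ such that
\[
\lim_{K\to\infty}\limsup_{z\to1}\big[\PP(h_a>Ky)+\PP_\infty(h_a<y/K)\big]=0 .
\]
\end{lem}

\begin{proof}
Choose $\delta_0\in(0,1-q)$ and $\Delta$ with $\kappa:=\EE[N;N>\Delta]+f'(q+\delta_0)<1$. Choose $y$ with $\PP_\infty(h_a<y)\le\delta_0\le\PP_\infty(h_a\le y)$. Call $v$ an \emph{anchor} if $N_v\le\Delta$ and some child of $v$ has $h\ge y$.

When a descending path leaves a non-anchor $v$, either $N_v>\Delta$ or all children of $v$ off the path have $h<y$. Since $\PP(h_a<y)\le q+\delta_0$, the expected number of paths that start at a given vertex and make $j$ such steps is at most $\kappa^j$.

Let $S$ be the set of anchors met first along descending paths after leaving $B_M$. Let $U=T_a\setminus\bigcup_{v\in S}T_v$, which contains $B_M$. Uniformly in $z$,
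\begin{equation}\label{eq:cut}
\PP(U\not\subset B_{M+j})\le m^M\kappa^j .
\end{equation}
Solving the equation for $\Gamma$ on $U$, and applying \eqref{eq:flow} to one child of each anchor, we get
\begin{equation}\label{eq:poisson}
\Gamma_x=rG^U_{xa}(z)+r\sum_{v\in S}G^U_{xv^-}(z)\Gamma_v\quad(x\in B_M),\qquad\sum_{v\in S}|\Gamma_v|^2\le h_a/y .
\end{equation}
No two vertices of $S$ are adjacent. In \eqref{eq:var} for the set $U\cup S$, use the test function $G^U_{x\cdot}(1)+\sum_{v\in S}t_v\bm e_v$ and optimize over the $t_v$. This gives
\[
\sum_{v\in S}\frac{r^2G^U_{xv^-}(1)^2}{w_v}\le G^{U\cup S}_{xx}(1)-G^U_{xx}(1)\le\varepsilon_M(x),
\]
where $\varepsilon_M(x)=\sup_{U'\text{ finite}}G^{U'}_{xx}(1)-G^{B_M}_{xx}(1)$ tends to $0$ as $M\to\infty$.

By \eqref{eq:cut}, with probability close to one $U$ is one of the finitely many subsets of $B_{M+j}$. So we may replace $G^U(z)$ by $G^U(1)$ in \eqref{eq:poisson} as $z\to1$. Since $w_v\le\Delta+r^2$ on $S$, we obtain
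\[
|\Gamma_x-\Gamma^0_x|\le\Gamma^0_x-rG^{B_M}_{ax}(1)+\sqrt{(\Delta+r^2)\,\varepsilon_M(x)\,h_a/y}+o_\PP(1)\big(1+\sqrt{h_a/y}\big).
\]
Let $z\to1$ and then $M\to\infty$. This proves the first claim on the event $\{h_a\le Ky\}$, for each fixed $K$.

Suppose now that $\PP(h_a>K_iy)\ge\delta>0$ along sequences $z_i\to1$ and $K_i\to\infty$. The event that $T_a$ is infinite and $h_a\le y$ has probability at least $(1-q)\delta_0$. On this event, up to probability $o(1)$, the convergence just proved and \eqref{eq:flow} give $h_v\le y/|\Gamma_{v^-}|^2\le K_iy$ for all $v$ with $|v|=M+1$. Let $n_M$ be the number of these vertices. Their cones are independent, so
\[
(1-q)\delta_0\le\EE[(1-\delta)^{n_M};\,n_M>0].
\]
The right-hand side tends to $0$ as $M\to\infty$, a contradiction. This proves the bound on $\PP(h_a>Ky)$, and with it the first claim in full.

Finally, $\PP(h_a\ge y)\ge(1-q)(1-\delta_0)$. So for large $M$, with $\PP_\infty$-probability close to one, some $v$ with $|v|=M+1$ has $h_v\ge y$. Then $h_a\ge|\Gamma_{v^-}|^2y$. The bound on $\PP_\infty(h_a<y/K)$ follows from the first claim and $\Gamma^0>0$.
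\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tree}(a)]
For $|v|=M+1$ put $g_v=\frac r2G^{B_M}_{av^-}(1)$, so that $0<g_v\le\Gamma^0_{v^-}/2\le1/2$. Let $\mathcal C_M(\lambda)$ be the effective conductance between $a^-$ and depth $M+1$ when each edge $(v^-,v)$ has conductance $\lambda^{-|v|}$.

Consider the function equal to $r^{|x|+1}G^{B_M}_{ax}(1)$ on $B_M$, to $1$ at $a^-$ and to $0$ at depth $M+1$. It is harmonic on $B_M$ for $\lambda=r^2$. Computing its current through the last level gives $2\sum_vg_v=r^{M+2}\mathcal C_M(r^2)$. Since $\tau>0$, we can fix $\lambda$ with $r<\lambda<r^2\le m$. By Rayleigh monotonicity,
\[
2\sum_vg_v\ge r\,(\lambda/r)^{M+1}\,\mathcal C_\infty(\lambda),
\]
and $\mathcal C_\infty(\lambda)>0$ on survival by Result~\ref{res:lyons}. Choose $\alpha\in(1,2]$ with $(\lambda/r)^\alpha>m^{\alpha-1}$. H\"older's inequality gives $\sum_vg_v^\alpha\ge n_M^{1-\alpha}(\sum_vg_v)^\alpha$, and $\EE n_M=m^M$. Hence $\sum_vg_v^\alpha\to\infty$ in $\PP_\infty$-probability as $M\to\infty$.

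Fix $\omega,R$ satisfying \eqref{eq:R}. Put $\sigma=(1-q)/2$ and let $\delta>0$ be small. Let $\Omega$ be the event that $T_a$ is infinite, that $h_a\ge y/K$, and that the requirements of Lemma~\ref{lem:growth} hold, with $y$ from Lemma~\ref{lem:edge}.

Since $\sum_vg_v^{2\alpha}\le\sum_vg_v^\alpha$, we can fix $M$ such that the last inequality of \eqref{eq:cheb} has $\PP_\infty$-probability at least $1-\delta/2$. Apply Lemma~\ref{lem:edge} to $T_a$ and to the cones $T_v$ with $v\in B_M$, recalling that the limit of $\gamma_v$ is at most $1/r<1$. For $K$ large and all $z$ close enough to $1$, we get $\PP_\infty(\Omega)\ge1-\delta$. For small $\delta$ this implies $\PP(\Omega)\ge\sigma+\delta$, and Lemma~\ref{lem:growth} gives
\[
\PP_\infty(a\text{ is not good})\le\delta+\delta/(1-q)\qquad\text{for all }t\ge1 .
\]
Choose $\delta$ so that this is at most $1/(4R^3)$, and apply the bound to two exits of $a$. Then (G) holds on some interval $(1-\varepsilon,1)$, and Lemma~\ref{lem:crit} applies.
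\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:graph}]
Let $\mu_i^{(n)}=\sum_jx_{j,i}^2\delta_{E_j}$ be the spectral measure at node $i$. For fixed $\tau$, its moments are bounded local functions of the graph. Also $\|L^{\rm sym}_{\tau_n}-L^{\rm sym}_\tau\|\to0$ in probability. By Result~\ref{res:local}, the empirical distribution of the $\mu_i^{(n)}$ converges in probability to the law of $\mu_o$.

Remove from $J$ small neighborhoods of its endpoints and of finitely many points of $\Aa_\tau$. This leaves a compact set $Q$ with
\[
\nu(Q\cap\Aa_\tau)\le\delta^5/4,\qquad\nu({\rm int}\,Q)\ge\nu(J\setminus\Aa_\tau)-\delta/4 .
\]
At least $(\nu({\rm int}\,Q)-o_\PP(1))n$ of the $E_j$ lie in $Q$. The map $\mu\mapsto\sum_{E\in Q}\mu(\{E\})^2$ is the $\mu\otimes\mu$ measure of a closed set, so it is upper semicontinuous. With property (i), this gives
\[
\frac1n\sum_{j:E_j\in Q}\|\bm x_j\|_4^4\le\frac1n\sum_i\sum_{E\in Q}\mu_i^{(n)}(\{E\})^2\le\nu(Q\cap\Aa_\tau)+o_\PP(1).
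\]
So at most $(\delta/4+o_\PP(1))n$ of these eigenvectors have $\|\bm x_j\|_\infty>\delta$. By Bessel's inequality, at most $k/\delta^2$ eigenvectors violate the condition on the classes. This proves the claim for $L^{\rm sym}_{\tau_n}$.

The eigenvectors of $L^{\rm rw}_{\tau_n}$ are $D_{\tau_n}^{-1/2}\bm x_j$. By Jensen's inequality, with high probability,
\[
\sum_j\|D_{\tau_n}^{-1/2}\bm x_j\|^{-2}\le{\rm tr}\,D_{\tau_n}\le(c+\tau+1)n .
\]
So the normalizing factors are bounded by a constant for all but $\delta n/2$ indices. The claim follows from the argument above with a smaller $\delta$, applying Bessel's inequality to the class indicators multiplied by $D_{\tau_n}^{-1/2}$.
\end{proof}

\subsection{Comments on the result}

\begin{enumerate}
\item \emph{The range of useful regularizations.} By Sylvester's law of inertia, the number of eigenvalues of $L_\tau^{\rm rw}$ above $1/r$ equals the number of negative eigenvalues of $H_r$. Suppose there are fewer than $p$ of them. After any discarding as in Corollary~\ref{cor}, the $p$-th and $(p+1)$-th remaining eigenvalues both tend to $1/r$. Such discarding therefore produces no outlier beyond those that the Bethe-Hessian already counts.

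\item \emph{The role of $\tau$.} In both cases the proof shows that the $\ell^1$ mass of the Green function grows exponentially with the distance. The available rate is $r=\sqrt{1+\tau}$, which exceeds $1$ exactly when $\tau>0$. This growth makes resonances of strength $t$ rarer than $1/t$, up to a power of $t$.

\item \emph{The tails of the bulk.} In case (b) with $\tau$ fixed, $\int E^2d\nu=O(1/c)$, so most eigenvalues are of order $c^{-1/2}$. This is the scale covered by perturbative results such as \cite{arras}. Proposition~\ref{prop:tree}(b) also covers the tails, out to order one, where the eigenvalues come from rare neighborhoods.

\item \emph{The exceptional set.} It cannot be removed from (i), because finite components give atoms that accumulate at the edge.

\item \emph{Disassortative networks.} Since $\mu_o$ is symmetric, all statements have a counterpart at the lower edge $-1/r$.

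\item \emph{Limits of the result.} Delocalization here means $\|\bm x\|_\infty\to0$, with no rate. We do not rule out a filter acting at the finer scale $\|\bm x\|_4^4\asymp1/n$, nor the deletion of a positive fraction of the nodes. We give no quantitative lower bound on $\nu(J\setminus\Aa_\tau)$, so the effect may be invisible at moderate $n$. Our results concern the isolation of the eigenvalue in \cite{dct}, and do not say that the algorithm proposed there fails to detect the classes.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

For every $0<\tau\le c\Phi-1$, delocalized uninformative eigenvectors of the regularized Laplacian of the sparse DC-SBM reach the level $1/\sqrt{1+\tau}$. The tuned regularization places the informative eigenvalue exactly at this level, so a spectral gap can only be sought strictly above it.

For large average degree, under the assumptions of case (b), the limiting operator has no localized phase at all. It remains open whether a mobility edge appears inside the spectrum for small $c\Phi$, as \cite{becker} suggests, and how fast the sup norms in Proposition~\ref{prop:graph} decay.

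\end{document}
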